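# Successive Convexification via Augmented Lagrangian: A Sharp Convergence Condition and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the `SCvx*` algorithm for non-convex optimal control converges, and how fast. At each multiplier update, `SCvx*` multiplies its penalty weight by $\beta>1$ and its cost-reduction tolerance by $\gamma<1$. Its existing convergence theorem does not restrict these factors further. We show that convergence to Karush–Kuhn–Tucker points can be guaranteed if and only if $\beta\gamma^3<1$. The guarantee holds for bounded runs with regular limit points, for every initial weight, and without assuming bounded multipliers or second-order sufficiency. Under second-order sufficiency, we also bound the error in terms of the total number of linearizations. The rate is linear if $\beta\gamma<1$, and polynomial with an explicit exponent if $\beta\gamma^3<1<\beta\gamma$. One two-variable quadratic problem shows that both thresholds and the exponent are sharp.

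## I. Introduction

This paper gives a sharp convergence theory for `SCvx*` [1], a sequential convex programming (SCP) algorithm that places successive convexification (`SCvx`) [2] inside an augmented Lagrangian (AL) loop. Theorem 3 of [1] asserts global convergence to a feasible local optimum, and the algorithm is in current use for trajectory design [3], [4].

The proof in [1] invokes a classical AL result [5] that requires bounded multipliers and vanishing AL gradients. The algorithm, however, only tests whether the cost reduction is below a tolerance. With a growing weight, the reduction can be small simply because the curvature of the constraints forces short steps. This effect is known as *crawling* [6]. We show that it can stop `SCvx*` at a positive distance from the solution, so the theorem needs an additional condition.

Related analyses do not supply this condition. Luo et al. [7] found errors in the strong convergence proof of `SCvx` and repaired it at sharp minima. Prox-linear methods [8], [9] converge linearly under an error bound, but need a sufficiently large fixed weight. The linearized penalty method of [10] ties its weight to the target accuracy. Xu et al. [12] prove sequential convergence of a quadratic penalty method under a Kurdyka–Łojasiewicz (KL) condition. General AL theory [13], [14] assumes that non-convex subproblems are solved to a stationarity tolerance.

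The closest recent work is by Liu et al. [11]. They control the linearization error in the classical multiplier update, and obtain $O(\epsilon^{-2})$ complexity and, under a KL condition, sequential convergence. They treat equality constraints and require a nearly feasible start and a fixed weight above a problem-dependent threshold. The idea that an indirect stopping test must be tightened as the weight grows appears in the pattern search method of Lewis and Torczon [15].

This paper makes three contributions.

1. **Convergence (Theorem 1).** Bounded runs with regular limit points become feasible for all $\beta,\gamma$. If $\beta\gamma^3<1$, every limit point is a Karush–Kuhn–Tucker (KKT) point. If, in addition, the cost is strictly convex, as in [1], and one limit point is a strict local minimizer, then the whole sequence converges to it.
2. **Rates (Theorem 2).** The rates in [1] count multiplier updates. Ours count all linearizations or, with a small change to the radius rule, all convex subproblems. The rate is linear if $\beta\gamma<1$, although the weight tends to infinity.
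3. **Sharpness (Theorem 3).** Convergence can fail whenever $\beta\gamma^3\ge1$, and our polynomial rate is attained whenever $\beta\gamma^3<1<\beta\gamma$.

None of these parameter conditions involves a constant of the problem.

## II. Preliminary

### A. Problem Statement

Stacking the states and controls of a discrete-time optimal control problem into $z\in\mathbb R^{n_z}$ gives the following problem.

**Problem 1.**
$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)=0,\quad h(z)\le0,\quad z\in Z .$$

Here $g$ includes the dynamics, and $Z=\{z: g_{\rm affine}(z)=0,\ h_{\rm cvx}(z)\le0\}$ is closed and convex.

**Assumption 1.** The cost $f$ is convex, and $f,g,h$ have locally Lipschitz derivatives on $\mathbb R^{n_z}$.

Assumption 1 is in force throughout. Write $c=(g,h)$ and $\tilde c_z(y)=c(z)+\nabla c(z)(y-z)$. For a vector $v=(v^g,v^h)$, put $v_+=(v^g,[v^h]_+)$, where $[\cdot]_+$ is the componentwise positive part. Thus $\|c(z)_+\|$ measures infeasibility. Multipliers lie in $\Lambda=\{\nu=(\lambda,\mu):\mu\ge0\}$, and $\mathcal L(z,\nu)=f(z)+\nu\cdot c(z)$.

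Let $\Pi_Z$ and $N_Z$ denote the projection onto $Z$ and its normal cone. Define
$$\pi(z,\nu)=\|z-\Pi_Z(z-\nabla_z\mathcal L(z,\nu))\|,\qquad R(z,\nu)=\pi(z,\nu)+\|c(z)_+\|+\sqrt{\mu\cdot[-h(z)]_+}.$$
A point $z\in Z$ is a *KKT point* if $R(z,\nu)=0$ for some $\nu\in\Lambda$.

We call $z\in Z$ *regular* if, for every nonzero $\nu\in\Lambda$, some $y\in Z$ satisfies
$$\nu\cdot\big(c(z)_+-\tilde c_z(y)\big)>0. \tag{1}$$
Equivalently, no nonzero $\nu\in\Lambda$ with $\mu\cdot[-h(z)]_+=0$ has $-\nabla c(z)^\top\nu\in N_Z(z)$. This is the extended Mangasarian–Fromovitz condition. At feasible points it follows from the linear independence constraint qualification (LICQ).

The letters $C$ and $\sigma$ denote positive constants that may change from line to line. They never depend on the iteration. Unless stated otherwise, they may depend on the run.

### B. Second-Order Conditions and the Augmented Lagrangian

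This subsection is needed only for the rates. Call a KKT point $z_*$ *nondegenerate* if all problem functions, including those defining $Z$, are $C^2$ near $z_*$, LICQ holds, and the Hessian of the full Lagrangian is positive definite on the critical cone [16, Thm. 12.6]. Strict complementarity is not required.

Let the subscript "all" include the constraints defining $Z$, and let $\nu^*_{\rm all}$ be the unique multiplier. We use two known facts [14], [17]. First, near $(z_*,\nu^*_{\rm all})$,
$$\|z-z_*\|+\|\nu_{\rm all}-\nu^*_{\rm all}\|\le C\big(\|\nabla_z\mathcal L_{\rm all}\|+\|g_{\rm all}\|+\|\min\{\mu_{\rm all},-h_{\rm all}\}\|\big). \tag{2}$$
Second, for some $w_*>0$ and all $z$ near $z_*$,
$$f(z)+\frac{\|(\nu^*_{\rm all}+w_*c_{\rm all}(z))_+\|^2-\|\nu^*_{\rm all}\|^2}{2w_*}\ge f(z_*)+\sigma\|z-z_*\|^2. \tag{3}$$
Let $\nu_*=(\lambda_*,\mu_*)$ be the part of $\nu^*_{\rm all}$ that belongs to $c$.

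**Lemma 1.** *Let $z_*$ be nondegenerate.*

*(a) Suppose $z_j\to z_*$ in $Z$, the $\nu_j\in\Lambda$ are bounded, and $R(z_j,\nu_j)\to0$. Then $\|z_j-z_*\|+\|\nu_j-\nu_*\|\le CR(z_j,\nu_j)$ for large $j$.*

*(b) For $z\in Z$ near $z_*$,*
$$f(z)+\nu_*\cdot c(z)_++\tfrac{w_*}2\|c(z)_+\|^2\ge f(z_*)+\sigma\|z-z_*\|^2+\tfrac12\mu_*\cdot[-h(z)]_+ . \tag{4}$$

*Proof.* (a) Let $p_j=\Pi_Z(z_j-\nabla_z\mathcal L(z_j,\nu_j))$. The vector $z_j-p_j-\nabla_z\mathcal L(z_j,\nu_j)$ lies in $N_Z(p_j)$. By LICQ, it is a combination of the gradients of the constraints of $Z$ active at $p_j$, with bounded coefficients of the correct signs. Append these coefficients to $\nu_j$. The right side of (2) at $p_j$ is then at most $CR(z_j,\nu_j)$. The extended multipliers converge to $\nu^*_{\rm all}$ by uniqueness, so (2) applies.

(b) In (3), the constraints defining $Z$ contribute non-positive terms. If $h_i(z)<0$ and $z$ is near $z_*$, the $i$-th inequality contributes at most $\frac12\mu_{*,i}h_i(z)$. The remaining terms are those on the left of (4). ∎

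## III. The `SCvx*` Algorithm

### A. Penalty Problem and Convex Subproblem

The penalty function and penalized cost of [1] are
$$P(v)=\nu\cdot v_++\tfrac w2\|v_+\|^2,\qquad J(z)=f(z)+P(c(z)).$$
The function $P$ is convex, but is not differentiable when $\mu\ne0$. Eliminating the slack variables of [1] gives the subproblem at a reference point $z\in Z$.

**Problem 2.**
$$\min_{y\in Z}\ L(y)=f(y)+P(\tilde c_z(y))\quad\text{s.t.}\quad\|y-z\|_\infty\le r .$$

### B. Iteration

Fix $0<\rho_0<\rho_1<\rho_2<1$, $\alpha_1,\alpha_2,\beta>1$, $\gamma\in(0,1)$ and $0<r_{\min}\le r^{(1)}\le r_{\max}$. Start from $z^{(1)}\in Z$ with $r=r^{(1)}$, $w=w_0>0$, $\nu=0$ and $\delta=\infty$.

**Algorithm 1** (`SCvx*` [1]). Repeat:

1. Solve Problem 2 to obtain $z'$. Set $\Delta J=J(z)-J(z')$, $\Delta L=J(z)-L(z')$ and $\rho=\Delta J/\Delta L$. If $\Delta L=0$, take $z'=z$ and $\rho=1$.
2. If $\rho\ge\rho_0$, accept the step: $z\gets z'$.
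3. If the step is accepted and $|\Delta J|<\delta$, set $\nu\gets(\nu+wc(z))_+$, $w\gets\beta w$ and $\delta\gets\gamma\delta$. At the first such update, set $\delta\gets|\Delta J|$ instead.
4. If $\rho<\rho_1$, set $r\gets\max\{r/\alpha_1,r_{\min}\}$. If $\rho\ge\rho_2$, set $r\gets\min\{\alpha_2r,r_{\max}\}$.

We omit the stopping test in order to study the infinite sequence of reference points $z^{(k)}$. If the first finite value of $\delta$ is zero, it is replaced by any positive number.

### C. Trust Region Floor

If a step is rejected at $r=r_{\min}$, Algorithm 1 solves the same subproblem forever. Our results hold under either of two remedies.

* **Rule B (backtrack).** After a rejection with $r\le r_{\min}$, set $r\gets r/\alpha_1$. After an accepted step, raise the new radius to $r_{\min}$ if it is smaller.
* **Rule U (update).** Remove the floor. If $\rho<\rho_1$ and $\Delta L<\delta<\infty$, keep the radius and perform the updates of Step 3, even if the step was rejected.

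Rule B is a standard device [18]. It reproduces the iterates of [1] exactly up to the deadlock just described. Rule U lets us bound the number of rejected steps as well.

A *stage* is a maximal block of iterations with the same $(\nu,w,\delta)$. Stage $j=0,1,\dots$ starts at $z_j$ and uses $\nu_j$, $w_j=\beta^jw_0$ and the cost $J_j$. For $j\ge1$, its tolerance is $\delta_j=\gamma^{j-1}\delta_1$.

**Assumption 2.** The sequence $z^{(k)}$ is bounded, and its limit points are regular.

## IV. Convergence Analysis

### A. Convergence

We begin with a single subproblem. Put $v=\tilde c_z(z')$. By convex optimality, there is $\hat\nu=(\hat\lambda,\hat\mu)\in\partial P(v)$ such that $z'$ maximizes the concave function
$$G(y)=f(z)-f(y)+\hat\nu\cdot\big(c(z)_+-\tilde c_z(y)\big)$$
over the feasible set of Problem 2. Put $\Gamma=G(z')$ and $\omega=P(v)-\hat\nu\cdot v$.

**Lemma 2.** *We have $\hat\nu\in\Lambda$ and $\omega\le0$. For all $v'$ and all $y\in Z$,*
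$$wv_+=(\hat\nu-\nu)_+,\qquad \hat\nu\cdot v=\hat\nu\cdot v_+, \tag{5}$$
$$P(v')\ge\omega+\hat\nu\cdot v'_++\tfrac w2\|v'_+-v_+\|^2, \tag{6}$$
$$\Gamma\ge\hat\mu\cdot[-h(z)]_+\ge0,\qquad G(y)\le\Gamma\max\{1,\|y-z\|/r\}, \tag{7}$$
$$\Delta L-\Gamma=P(c(z))-\omega-\hat\nu\cdot c(z)_+\ge\tfrac w2\|c(z)_+-v_+\|^2. \tag{8}$$

*Proof.* We have $\hat\lambda=\lambda+wv^g$. The component $\hat\mu_i$ equals $\mu_i+wv^h_i$ if $v^h_i>0$, lies in $[0,\mu_i]$ if $v_i^h=0$, and vanishes if $v_i^h<0$. This gives $\hat\nu\in\Lambda$ and (5). Convexity and $P(0)=0$ give $\omega\le0$.

Next,
$$P(v')-P(v)=(\nu+wv_+)\cdot(v'_+-v_+)+\tfrac w2\|v'_+-v_+\|^2 .$$
The vector $\nu+wv_+-\hat\nu$ is non-negative and is supported on inequality components with $v^h_i\le0$. On these components $v'_+-v_+\ge0$, which proves (6).

Since $G(z)=\hat\mu\cdot[-h(z)]_+$, concavity along the segment from $z$ to $y$ gives (7). The equality in (8) follows from the definitions, and the inequality is (6). ∎

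The next lemma holds uniformly in the stored multiplier and the weight.

**Lemma 3.** *Let $\Omega$ be a compact set of regular points. There are a bounded neighborhood $V$ of $\Omega$ and a constant $C$ such that, for all $z\in V\cap Z$, $\nu\in\Lambda$, $w>0$ and $r\le r_{\max}$,*
$$\|\hat\nu\|\le C(1+\Gamma/r), \tag{9}$$
$$|\Delta L-\Delta J|\le C\big(r\Delta L+(1+\|\mu\|)r^2+wr^4\big). \tag{10}$$
*If $z_\infty\in\Omega$ is feasible but not a KKT point, then $\Gamma\ge\sigma r$ for all $z\in Z$ near $z_\infty$, uniformly in $\nu,w,r$.*

*Proof.* Inequality (1) is an open condition on $(z,\nu)$. Cover the compact set $\Omega\times\{\nu\in\Lambda:\|\nu\|=1\}$ by finitely many neighborhoods, on each of which one point $y$ satisfies (1) with a positive margin. For $z$ near $\Omega$, one of these finitely many points has $G(y)\ge\sigma\|\hat\nu\|-C$. Now (7) gives (9).

Let $e=c(z')-v$, so that $\|e\|\le Cr^2$. Then
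$$|\Delta L-\Delta J|=|P(v+e)-P(v)|\le(\|\hat\nu\|+\|\mu\|)\|e\|+\tfrac w2\|e\|^2 .$$
Together with (9) and $\Gamma\le\Delta L$, this gives (10).

For the last claim, take $a\ge0$ and $\nu'\in\Lambda$ with $a+\|\nu'\|=1$. Some $y\in Z$ satisfies
$$a\big(f(z_\infty)-f(y)\big)+\nu'\cdot\big(c(z_\infty)_+-\tilde c_{z_\infty}(y)\big)>0 .$$
For $a=0$ this is (1). For $a>0$, its failure would make $\nu'/a$ a KKT multiplier at $z_\infty$. The same covering argument gives $G(y)\ge\sigma(1+\|\hat\nu\|)$ for one of finitely many $y$, and (7) finishes the proof. ∎

**Lemma 4.** *A stage with bounded reference points is finite.*

*Proof.* Every accepted step that does not end the stage lowers $J$ by at least $\delta$, so there are finitely many such steps. At a fixed reference point, $\Delta L$ is concave and non-decreasing in $r$ and vanishes at $r=0$. After a rejection we therefore have $\Delta L\ge\sigma r$ for all smaller radii, whereas $|\Delta L-\Delta J|=O(r^2)$. Hence rejections cannot continue indefinitely. ∎

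We now identify what the test $|\Delta J|<\delta$ certifies. For $j\ge1$ and a small fixed $\kappa>0$, define
$$m_j=\max_{i\le j}\|\mu_i\|,\quad M_j=1+\sqrt{w_j\delta_j}+m_j,\quad\tau_j=\kappa\sqrt{\delta_j/M_j},\quad s_j=\sqrt{\delta_jM_j}.$$
The radii $\tau_j$ decrease to zero. The term $(w_j\delta_j^3)^{1/2}$ in $s_j^2$ is the origin of the condition $\beta\gamma^3<1$.

**Lemma 5** (Certificate). *Let $V$ be as in Lemma 3 and let $\kappa$ be sufficiently small. Suppose that stage $j$ has $\delta_j\le1$, starts with $r\ge\tau_j$, and has its reference points in $V$. Then every accepted step that does not end the stage has $r\ge\tau_j$. At the last reference point $\hat z_j$ of the stage, some iteration has $r\ge\tau_j$ and $\Delta L\le\delta_j/\rho_0$. Its vectors $v_j,\hat\nu_j$ satisfy*
$$\|\hat\nu_j\|\le C(1+s_j),\qquad\pi(\hat z_j,\hat\nu_j)\le Cs_j, \tag{11}$$
$$w_j\|c(z_{j+1})_+-(v_j)_+\|\le C\big(1+s_j+\sqrt{w_j\delta_j}\big). \tag{12}$$
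*The admissible range of $\kappa$ and the constant $C$ depend on the run only through $V$, and not on $w_0$.*

*Proof.* Drop the index $j$ and take $\kappa\le\min\{1,r_{\min}\}$. We have $\tau\le\kappa$, $(1+\|\mu\|)\tau^2\le\kappa^2\delta$ and $w\tau^4\le\kappa^4\delta$. For small $\kappa$ and $r\le\alpha_1\tau$, (10) thus gives $|\Delta L-\Delta J|\le\frac{1-\rho_1}3(\Delta L+\delta)$. Hence, for $r\le\alpha_1\tau$,
$$\Delta L\ge\delta/2\ \Rightarrow\ \rho\ge\rho_1,\qquad\quad\Delta L<\delta/2\ \Rightarrow\ |\Delta J|<\delta. \tag{13}$$

Select the first iteration that either ends the stage or lowers the radius below $\tau$. It has $r\ge\tau$. If it ends the stage, then $\Delta L\le\delta/\rho_0$.

Otherwise $r<\alpha_1\tau$ and $\rho<\rho_1$, so (13) gives $\Delta L<\delta/2$ and $|\Delta J|<\delta$. Since the stage continues, Rule B is in use and the step is rejected. The following iterations have the same reference point and smaller radii, so they also have $\Delta L<\delta/2$. By (13), the first accepted one ends the stage. This proves the first two claims. The first claim uses only the reference points up to the step in question.

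At the selected iteration, $\Gamma\le C\delta$ and $\Gamma/r\le Cs$. Thus (9) bounds $\hat\nu$. Let $p=\Pi_Z(\hat z-\nabla_z\mathcal L(\hat z,\hat\nu))-\hat z$, so that $\|p\|=\pi$ and $\nabla_z\mathcal L\cdot p\le-\pi^2$. Let $L_f\ge1$ be a Lipschitz constant of $\nabla f$ within distance $r_{\max}$ of $V$. If $\pi>0$, put $a=\min\{1/L_f,r/\pi\}$. Then $\Gamma\ge G(\hat z+ap)\ge a\pi^2/2$, so $\pi\le C(\sqrt\delta+s)\le Cs$. This proves (11).

Put $e=c(z_{j+1})_+-v_+$. There are three cases.

* If the selected step is accepted, then $P(c(z_{j+1}))-P(v)=\Delta L-\Delta J\le\Delta L$. By (6), $\frac w2\|e\|^2\le\Delta L+\|\hat\nu\|\|e\|$.
* If it is rejected under Rule U, then $z_{j+1}=\hat z$, and (8) gives $\|e\|\le C\sqrt{\delta/w}$.
* If it is rejected under Rule B, the final step has linearization error at most $C\tau^2\le C\sqrt{\delta/w}$. Applying (8) to both the selected and the final iteration gives $\|e\|\le C\sqrt{\delta/w}$.

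Each case implies (12). ∎

The multipliers may be unbounded, but their growth can be controlled.

**Lemma 6.** *Under Assumption 2, Lemma 5 applies to all sufficiently late stages, and for $j\ge1$,*
$$\|\lambda_j\|+w_j\|c(z_{j+1})_+\|\le C\big(1+\sqrt{w_j\delta_j}\big),\qquad M_j\le C\big(j+(\beta\gamma)^{j/2}\big). \tag{14}$$

*Proof.* Let $\Omega$ be the set of limit points. By Lemma 4 there are infinitely many stages, and the late ones lie in $V$ and have $\delta_j\le1$. Under Rule B they start with $r\ge r_{\min}\ge\tau_j$. Under Rule U, (13) shows that a contraction in a late stage $j$ leaves $r>\tau_j$. Since $\tau_j$ decreases to zero, eventually $r\ge\tau_j$ at every iteration.

Put $E_j=1+s_j+\sqrt{w_j\delta_j}$. By (5), (11) and (12),
$$\|\lambda_{j+1}\|+w_j\|[h(z_{j+1})]_+\|\le CE_j .$$
Since $s_j\le\sqrt{\delta_j}M_j$, it follows that
$$m_{j+1}\le m_j+CE_j\le\big(1+C\sqrt{\delta_j}\big)m_j+C\big(1+\sqrt{w_j\delta_j}\big).$$
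The product of the factors $1+C\sqrt{\delta_j}$ is finite, so summation gives the bound on $M_j$. That bound implies $E_j\le C(1+\sqrt{w_j\delta_j})$. Finally, $w_jg(z_{j+1})=\lambda_{j+1}-\lambda_j$. ∎

We can now prove the main result.

**Theorem 1** (Global Convergence with Feasibility). *Let Assumptions 1 and 2 hold, with any $w_0>0$ and either rule.*

*(a) For all $\beta,\gamma$, we have $c(z^{(k)})_+\to0$, and $f(z^{(k)})$ converges.*

*(b) If $\beta\gamma^3<1$, every limit point is a KKT point of Problem 1.*

*(c) Let $\beta\gamma^3<1$ and let $z_*$ be a limit point. Then $z^{(k)}\to z_*$ in each of two cases: no other KKT point has the cost $f(z_*)$; or $f$ is strictly convex and $z_*$ is a strict local minimizer or an isolated KKT point.*

*Proof.* (a) The update at the end of stage $j$ raises the penalized cost by
$$J_{j+1}(z_{j+1})-J_j(z_{j+1})=\tfrac{\beta+1}2w_j\|c(z_{j+1})_+\|^2. \tag{15}$$
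By (14), this is at most $C(1/w_j+\delta_j)$, which is summable. Also $P\ge-\|\lambda_j\|^2/(2w_j)$ in stage $j$, and this lower bound tends to zero. Therefore the penalized cost along the run converges to some $J_\infty$, and
$$\sum_{\rm accepted}\Delta L\le\frac1{\rho_0}\sum_{\rm accepted}\Delta J<\infty. \tag{16}$$
At every reference point of stage $j$,
$$\tfrac{w_j}2\big(\|g+\lambda_j/w_j\|^2+\|[h]_+\|^2\big)\le J_j-f+\|\lambda_j\|^2/(2w_j)\le C .$$
Since $\lambda_j/w_j\to0$, this proves $c(z^{(k)})_+\to0$.

Call an accepted step *steep* if $\Gamma\ge r$. By (16), the steep steps have finite total length. If all late accepted steps are steep, then $z^{(k)}$ converges, and so does its cost.

Otherwise consider the non-steep accepted steps. There $\hat\nu$ is bounded by (9), and (8) gives $P(c(z))\le\Delta L+\hat\nu\cdot c(z)_+\to0$. Hence $f\to J_\infty$ along their reference points. Any reference point is joined to the next such point by steep steps whose total length tends to zero. Thus $f(z^{(k)})\to J_\infty$.

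(b) By (14), $s_j^2\le C\big(j\gamma^j+(\beta\gamma^3)^{j/2}\big)\to0$. We now use a standard trust-region argument (compare [16, Ch. 4]). Suppose that a limit point $z_\infty$ is not a KKT point. By (a) and Lemma 3, $\Gamma\ge\sigma r$ in a ball around $z_\infty$. The iterations selected in Lemma 5 have $\Gamma/r\le Cs_j$, so $\hat z_j$ lies outside this ball for large $j$.

The run therefore travels infinitely often from near the center of the ball to its exterior. But each accepted step that starts in the ball has length at most $C\Delta L$. This contradicts (16).

(c) All limit points are KKT points with the same cost, which settles the first case. For the second, the inequalities $G(z)\ge0$ and $G(\frac{z+z'}2)\le\Gamma$ give
$$f(z)+f(z')-2f\big(\tfrac{z+z'}2\big)\le\Gamma\le\Delta L .$$
By (16), strict convexity and compactness, $\|z^{(k+1)}-z^{(k)}\|\to0$. The set of limit points is then connected. Since $z_*$ is isolated in this set, it is the only limit point. ∎

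**Remark 1** (Local optimality). Suppose, as in [1], that $f$ is strictly convex. If $\beta\gamma^3<1$ and one limit point satisfies second-order sufficiency, then (c) gives the conclusion sought in [1]: the whole sequence converges to a feasible local optimum.

**Remark 2** (Residual). By (5), (7), (8), (11) and (14),
$$R(\hat z_j,\hat\nu_j)\le C\big(s_j+\|(v_j)_+\|\big)\le C(s_j+1/w_j). \tag{17}$$
By (16), stages $0,\dots,j$ contain $O(1/\delta_j)$ accepted steps. For $\gamma^{-1/2}\le\beta\le\gamma^{-1}$, a residual $\epsilon$ is therefore reached within $O(\epsilon^{-2}\log\epsilon^{-1})$ accepted steps, with a run-dependent constant. The logarithm disappears if $h$ is absent.

### B. Convergence Rate

Let $n_k$ be the number of accepted steps before iteration $k$. The number of linearizations computed so far is at most $n_k+1$. For $\beta\gamma^3<1<\beta\gamma$, put
$$\theta=\frac{\log(1/(\beta\gamma^3))}{2\log(\beta\gamma)} .$$

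**Theorem 2** (Rates). *Let Assumptions 1 and 2 hold and let $\beta\gamma^3<1$. Suppose that $z^{(k)}$ converges to a nondegenerate KKT point $z_*$. Then, for large $k$,*
$$\|z^{(k)}-z_*\|\le\begin{cases}Ce^{-\sigma n_k}&\text{if }\beta\gamma<1,\\ Ce^{-\sigma\sqrt{n_k}}&\text{if }\beta\gamma=1,\\ Cn_k^{-\theta}&\text{if }\beta\gamma>1.\end{cases}$$
*If $h$ is absent, the first bound also holds for $\beta\gamma=1$. Under Rule U, all these bounds hold with $k$ in place of $n_k$.*

*Proof.* Take $j$ large, and let $\hat z,\hat\nu,v,\omega,\Gamma$ belong to the iteration selected in Lemma 5. We drop the index $j$ where possible. Put
$$b_j=\|(\nu_*-\nu_j)_+\|,\qquad\varepsilon_j=s_j+b_j/w_j,\qquad q_j=\sqrt{w_j}\,\varepsilon_j .$$
For inequality constraints, $b_j$ counts only underestimates of $\mu_*$.

*Step 1: the selected point.* By (5), $w\|v_+\|\le b+\|\hat\nu-\nu_*\|$. By (11) and (17), Lemma 1(a) applies and gives
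$$\|\hat z-z_*\|+\|\hat\nu-\nu_*\|\le C\big(s+(b+\|\hat\nu-\nu_*\|)/w\big).$$
Since $w\to\infty$, we obtain
$$\|\hat z-z_*\|+\|\hat\nu-\nu_*\|+\|v_+\|\le C\varepsilon,\qquad w\|v_+\|\le b+C\varepsilon. \tag{18}$$

*Step 2: the end of the stage.* By (7) and $r\ge\tau$, we have $G(z_*)\le C(\delta+s\varepsilon)\le C\varepsilon^2$. Also $\hat\nu\cdot\tilde c_{\hat z}(z_*)\le\hat\nu\cdot c(z_*)+C\varepsilon^2\le C\varepsilon^2$. Thus $f(\hat z)+\hat\nu\cdot c(\hat z)_+\le f(z_*)+C\varepsilon^2$. The equality in (8) now gives
$$J_j(z_{j+1})\le J_j(\hat z)\le f(z_*)+\omega+C\varepsilon^2. \tag{19}$$

Put $e=c(z_{j+1})_+-v_+$, and evaluate $c$ and $h$ at $z_{j+1}$. By (6), (4) and (18),
$$J_j(z_{j+1})\ge f(z_*)+\omega+\tfrac12\mu_*\cdot[-h]_++\tfrac w2\|e\|^2-C\varepsilon\|c_+\|-\tfrac{w_*}2\|c_+\|^2 .$$
Since $\|c_+\|\le\|e\|+C\varepsilon$, comparison with (19) yields
$$w\|e\|^2+\mu_*\cdot[-h]_+\le C\varepsilon^2. \tag{20}$$

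The multiplier update and (5) give $\lambda_{j+1}=\hat\lambda+we^g$ and $\mu_{j+1}\ge\hat\mu+we^h-w[-h]_+$. Only those inequality components with $\mu_{*,i}>0$ contribute to $b_{j+1}$, and (20) bounds $[-h_i]_+$ for them. Therefore
$$b_{j+1}\le C(q_j+q_j^2),\qquad w_j\|c(z_{j+1})_+\|\le b_j+Cq_j. \tag{21}$$

*Step 3: the multipliers.* We claim that
$$b_j\le C\sqrt{w_j\delta_j}. \tag{22}$$
For $\beta\gamma\ge1$, this follows from $b_j\le\|\nu_*\|+\|\lambda_j\|$ and (14).

Let $\beta\gamma<1$. By (14), $b_j$ is bounded and $w_js_j^2\le Cj(\beta\gamma)^j$, so $\sum q_j<\infty$. By (21), both $b_j$ and $w_j\|c(z_{j+1})_+\|$ are summable. The latter bounds $m_{j+1}-m_j$, so $M_j$ is bounded. Now (21) gives
$$b_{j+1}\le C\sqrt{w_j\delta_j}+Cb_j/\sqrt{w_j}.$$
Dividing by $\sqrt{w_{j+1}\delta_{j+1}}$ and using $w_j\to\infty$ proves (22).

*Step 4: the length of a stage.* By (22), $\varepsilon_j\le Cs_j$. By (21), the jump (15) is then at most $Cs_j^2$. Since $\omega\le0$ and $s_{j-1}\le Cs_j$, applying (19) to stage $j-1$ gives
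$$J_j(z_j)\le f(z_*)+Cs_j^2 .$$
On the other hand, (4) and (22) give, for $z\in Z$ near $z_*$,
$$J_j(z)-f(z_*)\ge\sigma\|z-z_*\|^2-b_j\|c(z)_+\|+\tfrac{w_j-w_*}2\|c(z)_+\|^2\ge\sigma\|z-z_*\|^2-C\delta_j .$$
Hence $\|z^{(k)}-z_*\|\le Cs_j$ throughout stage $j$, and the stage contains at most $1+Cs_j^2/\delta_j\le CM_j$ accepted steps. For $k$ in stage $j$, we thus have $n_k\le C\sum_{i=1}^jM_i$, with the following bounds up to constants.

| Case | $\sum_{i\le j}M_i$ | $s_j$ |
|---|---|---|
| $\beta\gamma<1$, or $\beta\gamma=1$ without $h$ | $j$ | $\gamma^{j/2}$ |
| $\beta\gamma=1$ | $j^2$ | $\sqrt j\,\gamma^{j/2}$ |
| $\beta\gamma>1$ | $(\beta\gamma)^{j/2}$ | $(\beta\gamma^3)^{j/4}$ |

Eliminating $j$ gives the stated rates.

Under Rule U, each rejected step either ends a stage or divides $r$ by $\alpha_1$. Only accepted steps enlarge $r$, and $r\ge\tau_j$ with $\log(1/\tau_j)=O(j)$. Hence $k\le C(n_k+j)\le C\sum_{i\le j}M_i$, and the same elimination applies. ∎

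## V. Examples

This section analyzes examples that mark the limits of Theorems 1 and 2.

### A. Example 1: Crawling on a Parabola

Let $z=(x,t)$ and $Z=\mathbb R^2$, and consider
$$\min\ \tfrac12x^2+\tfrac12(t+1)^2\quad\text{s.t.}\quad g(z)=t-\tfrac12x^2=0, \tag{23}$$
started from the feasible point $z^{(1)}=(1/4,1/32)$. The cost is strongly convex and every point is regular. The only KKT point is the global minimizer $z_*=0$. It is nondegenerate, with $\lambda_*=-1$ and $\nabla^2_{zz}\mathcal L=\mathrm{diag}(2,1)$. In particular, (23) satisfies Assumption 1 of [1].

**Theorem 3** (Sharpness). *Fix either rule and all parameters except $w_0$, with $\beta\gamma>1$. For all sufficiently large $w_0$, the run on (23) is bounded, and:*

*(a) if $\beta\gamma^3\ge1$, then $\inf_k\|z^{(k)}-z_*\|>0$;*

*(b) if $\beta\gamma^3<1$, then $\|z^{(k)}-z_*\|\ge\sigma n_k^{-\theta}$ for all large $k$.*

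*Proof.* Take $\Omega=[-1,1]^2$ in Lemma 3. Until the last paragraph, all constants are independent of $w_0$.

Put $u=g(z)+\lambda/w$, so that $J=f+\frac w2u^2-\lambda^2/(2w)$. For a step from $(x,t)$ to $z'=(x+d,t')$, the predicted and actual new values of $u$ are
$$\tilde u=u+(t'-t)-xd,\qquad u'=\tilde u-d^2/2 .$$
Suppose $|x|\le1/2$ and $|t|\le1$, and put $C_1=2+r_{\max}$. Convexity of $f$ gives
$$\Delta f:=f(z)-f(z')\le3|x||d|+2|u|+2|\tilde u| . \tag{24}$$
Moreover,
$$r>2|u|+2C_1/w\quad\Rightarrow\quad|\tilde u|\le C_1/w. \tag{25}$$
Indeed, $\partial L/\partial t'=t'+1+w\tilde u$ and $|t'+1|\le C_1$. Under the hypothesis of (25), this derivative is positive at $t'=t+r$ and negative at $t'=t-r$. It therefore vanishes at the minimizer.

*Step 1: stage zero.* Here $u=0$ and $w=w_0$. A move along the tangent of the parabola shows $\Delta L\ge\sigma r$, and $\Delta L\le\Delta f\le Cr$. By (10), $\rho\ge\rho_1$ whenever $r\le\sigma w_0^{-1/3}$. Hence $r\ge\sigma w_0^{-1/3}$ throughout stage zero and at the start of stage one. It follows that $\delta_1\ge\sigma w_0^{-1/3}$.

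For the accepted step, (24) and (25) give $\frac{w_0}2u'^2\le\Delta f\le C(|d|+1/w_0)$. Since $d^2=2(\tilde u-u')$, we get $w_0d^4\le C(|d|+1/w_0)$. Thus
$$|d|+\delta_1\le Cw_0^{-1/3},\qquad|\lambda_1|=w_0|u'|\le Cw_0^{1/3}.$$

Define
$$\ell_j=(\delta_j/w_j)^{1/4},\qquad N_j=\sqrt{w_j\delta_j}=\delta_j/\ell_j^2,\qquad S_j=N_j\ell_j=S_1(\beta\gamma^3)^{(j-1)/4}.$$
Then $\ell_1$, $N_1$ and $S_1$ have the exact orders $w_0^{-1/3}$, $w_0^{1/3}$ and $1$. Since $\ell_j$ and $\delta_j$ decrease and $N_j$ increases, a large $w_0$ makes $\ell_j$, $\delta_j$ and $1/N_j$ uniformly small. Also $\kappa\ell_j/\sqrt2\le\tau_j\le\kappa\ell_j$ and $s_j\le\sqrt2S_j$.

Fix $\kappa$ so small that stage one starts with $r\ge\tau_1$. As in Lemma 6, every later stage then starts with $r\ge\tau_j$, as long as the run stays in $\Omega$.

*Step 2: bounds at the updates.* Suppose that the reference points of stages $1,\dots,j$ lie in $\Omega$. Step 1, (11) and (12) give $|\lambda_i|\le CN_i$ for $1\le i\le j+1$, and we have $g(z_{j+1})=(\lambda_{j+1}-\lambda_j)/w_j$. Also $\nabla_z\mathcal L=(x(1-\lambda),\,t+1+\lambda)$, so on $\Omega$
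$$|x|\le|x(2+t)|=|x(1-\lambda)+x(t+1+\lambda)|\le2\pi(z,\lambda).$$
Hence $|\hat x_j|\le CS_j$ by (11). We can therefore fix $K\ge1$, independent of $j$ and $w_0$, such that:

* $|\lambda|\le KN$ and $|u|\le K\ell^2$ at the start of stages $1,\dots,j+1$ and at the end of stage $j$, each with the parameters of that stage;
* $|x_1|\le KS_1$ and $|\hat x_j|\le\frac12KS_{j+1}$.

*Step 3: all steps are short.* Choose $A\ge K$ such that $\rho_0U^2>12K\sqrt{2+2U}+2$ for all $U\ge A$, and put $D=\sqrt{2+2A}$. We show by induction over the steps that $|x_j|\le KS_j$, that every accepted step of stage $j$ has $|d|\le D\ell_j$, and that throughout the stage, including its end point,
$$|u|\le A\ell_j^2,\qquad x^2\le x_j^2+(4+K^2)\delta_j. \tag{26}$$

For large $w_0$, these bounds have three consequences. First, $|x|\le2KS_j$, because $\delta_j=S_j^2/N_j$. Second, $|x|\le1/2$, because $\sum_{j\ge1}\delta_j$ is small. Third, $|g|\le(A+K)\ell_j^2\le\delta_j$, so $|t|\le1$. The run thus remains in $\Omega$, and (24) and (25) are available.

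Consider an accepted step from a point satisfying (26). Put $U=|u|/\ell^2$ and $U'=|u'|/\ell^2$. If $r<\tau$, the step ends the stage by Lemma 5. In that case $|d|\le\ell$ and $U'\le K$.

If $r\ge\tau$, then (25) applies and gives $|\tilde u|\le C_1\ell^2/N\le\ell^2$. Hence $|d|\le\ell\sqrt{2+2U'}$, and (24) becomes
$$\frac{\Delta f}\delta\le\frac{3|x|}S\sqrt{2+2U'}+\frac{2(A+1)}N. \tag{27}$$
The last term is at most $1/4$ for large $w_0$. Acceptance means $\frac w2(u'^2-\tilde u^2)\le(1-\rho_0)\Delta L$, and $\Delta L\le\Delta f+\frac12\delta U^2$. Therefore
$$U'^2\le(1-\rho_0)A^2+12K\sqrt{2+2U'}+2 .$$
The choice of $A$ forces $U'\le A$, and so $|d|\le D\ell$.

For the second bound in (26), let $F(x)=\frac12+x^2+\frac18x^4$ be the cost on the parabola. We have $|f-F|\le2|g|\le2\delta_j$ at both $z_j$ and $z'$. Thus $J_j(z')\le J_j(z_j)$ gives $F(x+d)\le F(x_j)+(4+K^2)\delta_j$, which implies the bound. The stage is finite by Lemma 4, and $|x_{j+1}|\le|\hat x_j|+DS_j/N_j\le KS_{j+1}$. This completes the induction.

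*Step 4: stages end early.* Put $\eta=1/(12D)$. Consider an accepted step that starts from $|x|\le\eta S_j$ and does not end the stage. By (27), $\Delta f\le\delta/2$. Since
$$\delta\le\Delta J=\Delta f+\tfrac12\delta(U^2-U'^2),$$
the step lowers $U^2$ by at least one. At most $A^2$ consecutive accepted steps can be of this kind.

Allowing one more step to enter the region $|x|\le\eta S_j$ and one to end the stage, we find that throughout stage $j$, including its end point,
$$|x|\ge\min\{|x_j|,\eta S_j\}-(A^2+2)D\ell_j .$$
Iterate this inequality and use $\sum_{l\ge i}\ell_l\le CS_i/N_i$. For large $w_0$, it gives
$$|x|\ge\min\Big\{\tfrac18,\ \tfrac\eta2\min_{1\le i\le j}S_i\Big\}\quad\text{throughout stage }j. \tag{28}$$

If $\beta\gamma^3\ge1$, then $S_j$ is non-decreasing, and (28) proves (a).

If $\beta\gamma^3<1$, then $\sigma S_j\le|x|\le2KS_j$ in stage $j$. Choose a fixed integer $p$ with $2KS_{j+p}\le\sigma S_j/2$. Between the starts of stages $j$ and $j+p$, the value $|x|$ falls by at least $\sigma S_j/2$, in steps of length at most $D\ell_j$. This takes at least $\sigma N_j/(2D)$ accepted steps. Hence, for $k$ in a late stage $j$, we have $n_k\ge\sigma(\beta\gamma)^{j/2}$ and $|x^{(k)}|\ge\sigma(\beta\gamma^3)^{j/4}$. This proves (b). ∎

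**Remark 3** (Necessity for every initial weight). Multiplying $g$ by $a>0$ produces the same primal iterates as multiplying $w_0$ by $a^2$. Theorem 3 therefore applies to any prescribed $w_0$ after rescaling the constraint. For any admissible choice of the other parameters, the conclusion of Theorem 1(b) thus holds under Assumptions 1 and 2 **if and only if $\beta\gamma^3<1$**.

**Remark 4** (The original algorithm). The reference points of Algorithm 1 with its original floor are among those of Rule B, so Theorem 3(a) applies to it as well. The experiments in [1] use $\beta=2$ and $\gamma=0.9$, for which $\beta\gamma^3=1.458$. They also set $\rho_0=0$ and cap the weight, which our analysis does not cover. For $\beta=2$, our results require $\gamma<2^{-1/3}\approx0.794$, and give a linear rate for $\gamma<1/2$.

### B. Example 2: Irregular Points and Local Maximizers

Two restrictions in Theorem 1 cannot be removed by any choice of parameters.

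First, minimize $x^2$ subject to $x^2=1$, starting from the irregular point $x=0$. Every subproblem returns $x=0$. Feasibility can thus fail without the regularity in Assumption 2.

Second, replace the constraint in (23) by $t+x^2=0$, and start with $x=0$. Every subproblem keeps $x=0$, and the only feasible point on this line is a local maximizer. Hence "KKT point" in Theorem 1(b) cannot be strengthened to "local minimizer".

## VI. Conclusions

The convergence of `SCvx*` is governed by two products of its update factors. For bounded runs with regular limit points, feasibility always holds, and convergence to KKT points is guaranteed exactly when $\beta\gamma^3<1$. At nondegenerate solutions, convergence is linear in the number of linearizations if $\beta\gamma<1$. If $\beta\gamma^3<1<\beta\gamma$, the exact worst-case order is $n^{-\theta}$ after $n$ linearizations. We do not know whether the bound for $\beta\gamma=1$ is sharp in the presence of non-convex inequality constraints.
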